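# XPER-ETD: Zero-Error Codes Decide When Off-Policy Evaluation Is Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodically restarted emphatic temporal difference learning (PER-ETD; Guan, Xu and Liang, 2022) reaches the emphatic fixed point with a sample size that is independent of the number of states and polynomial in $1/\epsilon$. That sample size is still exponential in the effective horizon $H$. We determine which kinds of noise in the dynamics remove this exponential.

A *noise model* is any class of transition kernels closed under pre- and post-processing. Reading a kernel as a communication channel, let $\kappa$ be the number of messages that the class can carry with vanishing error. Let $\zeta$ be its limiting probability of correct decoding as the number of messages grows. For every noise model, we prove that the minimax sample complexity is polynomial in $H$ if $\kappa<\infty$, and at least exponential in $H$ otherwise. The number $\zeta$ gives the exact exponent of $1/\epsilon$. The pair $(\kappa,\zeta)$ gives the exponent of $H$ within a factor of two, and both ends of this range occur. If $\zeta=0$, the complexity is $(H^{4\kappa-2}/\epsilon)^{1+o(1)}$.

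The polynomial upper bounds come from a new method, XPER-ETD, which extrapolates PER-ETD in its restart period. It needs no realizability assumption and no mixing of the target policy.

## 1 Introduction

Temporal difference (TD) learning with function approximation can diverge when its data come from a behavior policy other than the target policy (Baird, 1995). Emphatic TD (ETD) restores stability by weighting each update with a follow-on trace (Sutton et al., 2016; Yu, 2015). The trace contains products of importance ratios, and its variance can be infinite.

Guan et al. (2022) restart the trace after logarithmically many steps. Let $\gamma$ be the discount factor and let $\rho$ bound the importance ratios. When $\gamma^2\rho>1$, their PER-ETD(0) reaches squared error $\epsilon$ with
$$\tilde{\mathcal O}\big(\epsilon^{-1-\log(\gamma^2\rho)/\log(1/\xi)}\big)$$
samples, where $\gamma\le\xi<1$. The degree of this polynomial grows linearly with $H=1/(1-\gamma)$, so the curse of horizon remains.

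Some such cost is unavoidable. In a *combination lock*, the relevant reward appears only after a long run of target actions, which the behavior policy almost never takes. A lock, however, must remember its position from one step to the next, and noise in the dynamics limits what a system can remember. We therefore ask:

*Exactly which kinds of noise make the ETD fixed point learnable with polynomially many samples in the horizon, and what is the degree of the polynomial?*

We show that both answers are given by the error-correcting codes of the transition kernel.

### 1.1 Main Contributions

We classify all assumptions on the transition kernel that are preserved under pre- and post-processing. Each has two coding invariants $\kappa$ and $\zeta$, defined in Section 2.3. Put $\log_+=\max\{\log,0\}$ and
$$\frac1a=1+\frac{\log_+(\gamma^2\rho)}{2\log\big(1/(\gamma\zeta)\big)},\qquad\text{with } a=1\text{ if }\zeta=0. \tag{1}$$
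Theorem 2 establishes three facts.

**(a) A dichotomy.** The minimax sample complexity is polynomial in $H$ if and only if $\kappa<\infty$. Otherwise it is at least exponential.

**(b) The accuracy exponent.** For every fixed $\gamma$, the complexity is $\epsilon^{-1/a+o(1)}$. The phase transition that Guan et al. found at $\gamma^2\rho=1$ therefore appears in the minimax exponent exactly when $\zeta>0$.

**(c) The horizon exponent.** If $\kappa<\infty$, the exponent of $H$ lies between $\max\{4\kappa-2,\,2\kappa/a\}$ and $(4\kappa-2)/a$. The two ends coincide when $\zeta=0$ or $\kappa=1$. Each end is attained for every $(\kappa,\zeta)$.

Theorem 3 gives a version whose constants are uniform over all noise models. Up to a polynomial loss in the length of the lock, it shows that combination locks are the only obstruction.

The polynomial upper bounds use XPER-ETD (e**X**trapolated **PER-ETD**). The mean PER-ETD operators for successive periods are partial sums of one power series. If the kernel has no large reliable code, this series continues meromorphically beyond the unit disc, and only reliable codes can create poles near the unit circle. XPER-ETD learns to cancel the poles by solving one small least-squares problem.

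### 1.2 Related Works

**Emphatic TD learning:** Hallak et al. (2016) reduce the variance of the trace by making it decay faster. Zhang and Whiteson (2022) truncate it at a fixed length. Both changes move the fixed point. Guan et al. (2022) keep the original fixed point, and we keep their target and their logarithmic restart schedule.

**The curse of horizon:** Methods based on state distribution ratios avoid long products of importance ratios (Liu et al., 2018; Kallus and Uehara, 2022; Mehrabi and Wager, 2024; van der Laan and Kallus, 2026). They rely on an adequate model or estimate of the ratio or of the value function. We assume neither.

**Tools from other fields:** Learning a filter from the sequence that it is meant to annihilate is an idea of Juditsky and Nemirovski (2009); see also Ostrovskii (2024). Our estimator is a regularized Padé approximant. Its analysis adapts the truncation argument for noisy analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). We also use the random coding bound of Polyanskiy et al. (2010), the determinant inequality of Carleman (1921), and the link between Doeblin's condition and quasi-compactness (Yosida and Kakutani, 1941). Zero-error codes and the ordering of channels by processing are due to Shannon (1956, 1958).

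**Comparison to the closest work:** Two particular noise models have been studied for related tasks.

(a) Hu and Wager (2023) find the minimax rate for the average reward of a partially observed MDP whose kernel contracts total variation. This is an instance of $\kappa=1$, and (1) reduces to their exponent as $\gamma\to1$. We show that mixing is not what determines this exponent.

(b) Dann et al. (2021) study episodic policy search in MDPs of rank $k$. They obtain horizon dependence $H^{4k}$ by autoregressive extrapolation, and a lower bound $(H/k)^{\Omega(k)}$. We borrow from them the ideas of extrapolating short rollouts, of slowly advancing locks, and of hiding a latent state among many observations. For our single-trajectory problem we obtain the exact exponent, and show that it is governed by $\kappa$. This number is at most the rank and can be finite when the rank is unbounded.

To our knowledge, no necessary and sufficient condition was known.

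## 2 Background and Preliminaries

### 2.1 Markov Decision Process

Let $(\mathcal S,\mathcal A,r,\mathsf P,\gamma)$ be a finite MDP with $|r(s,a)|\le1$ and $\gamma\in[1/2,1)$. None of our bounds depends on $|\mathcal S|$. The target policy $\pi$ has transition matrix $P_\pi$, mean reward $r_\pi$ and value function $V_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and form the rows of $\Phi$.

The learner knows $\pi$, the behavior policy $\mu$ and the features. It does not know $\mathsf P$ or $r$. It observes one trajectory of $\mu$ from an arbitrary initial state. We write $d_\mu$ for the stationary distribution of the behavior chain $P_\mu$.

### 2.2 The ETD Fixed Point

The fixed point of ETD($\lambda$) is $\theta^*=A^{-1}v$, where
$$[A,v]=\Phi^\top\mathrm{diag}(m)(I-\gamma\lambda P_\pi)^{-1}U,\qquad U=[(I-\gamma P_\pi)\Phi,\ r_\pi],$$
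$$m^\top=\lambda d_\mu^\top+(1-\lambda)d_\mu^\top(I-\gamma P_\pi)^{-1}.$$
For $\lambda=1$, $\Phi\theta^*$ is the best linear approximation of $V_\pi$ in $L^2(d_\mu)$. For the constant feature, $\theta^*$ is the policy value $d_\mu^\top V_\pi$.

### 2.3 Noise Models

**Definition 1 (Noise model).** A noise model is a nonempty class $\mathcal K$ of finite row-stochastic matrices, of any shapes, with the following property. If $W\in\mathcal K$ and $E,O$ are stochastic matrices of compatible sizes, then $EWO\in\mathcal K$.

An MDP belongs to $\mathcal K$ if its kernel does, viewed as an $|\mathcal S||\mathcal A|\times|\mathcal S|$ matrix. In that case $P_\pi\in\mathcal K$.

With $E$ as an encoder and $O$ as a decoder, the best probability of transmitting one of $M$ equally likely messages through $W$ is
$$p_M(W)=\max_{E,O}\frac{\mathrm{tr}(EWO)}M=\max_{x_1,\dots,x_M}\frac1M\sum_y\max_iW(x_i,y),$$
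where $EWO$ is $M\times M$. Discarding the worst message shows that $p_M$ is nonincreasing in $M$. Let $p_M(\mathcal K)=\sup_{W\in\mathcal K}p_M(W)$ and define
$$\kappa=\sup\{M:p_M(\mathcal K)=1\},\qquad \zeta=\lim_{M\to\infty}p_M(\mathcal K),\qquad L=\sup\{k:p_{k^2}(\mathcal K)\ge1-1/k\}.$$
We call $\kappa$ the *zero-error number* and $L$ the *memory* of $\mathcal K$. The conditions $\kappa<\infty$, $\zeta<1$ and $L<\infty$ are equivalent.

The table lists some examples, with $C\ge1$ and $0\le\alpha<1$. The second column bounds the invariants from above. Identity and erasure channels attain these bounds.

| Noise model | Bound on $\mathrm{tr}(EWO)$ | $\kappa$ | $\zeta$ |
|---|---|---|---|
| All kernels | $M$ | $\infty$ | $1$ |
| Rank at most $k$ | $k$ | $k$ | $0$ |
| Rows at most $C$ times one distribution (cf. Munos, 2003) | $C$ | $\lfloor C\rfloor$ | $0$ |
| Shannon capacity at most $\log C$ | Fano's inequality | $\lfloor C\rfloor$ | $0$ |
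| Any two rows within total variation $\alpha$ | $1+(M-1)\alpha$ | $1$ | $\alpha$ |
| $(1-\alpha)K+\alpha Q$ with $K,Q$ stochastic, $\mathrm{rank}\,K\le k$ | $(1-\alpha)k+\alpha M$ | $k$ | $\alpha$ |

A single finite channel $W$ generates the noise model $\{EWO\}$. Here $\zeta=0$, and $\kappa$ is the independence number of Shannon's confusability graph of $W$.

### 2.4 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. For a power series $f=\sum_kf_kz^k$, put
$$[f]_b=\sum_{k\le b}f_kz^k,\qquad \|f\|_R^2=\sum_k\|f_k\|^2R^{2k}.$$
By Parseval's identity, $\|f\|_R^2$ is the mean of $\|f(z)\|^2$ on the circle $|z|=R$. For a period length $b$, let $s_{t,k}=s_{t(b+1)+k}$. Let $\phi_{t,k}$, $r_{t,k}$ and $\rho_{t,k}$ be the feature, reward and importance ratio at that time.

## 3 Proposed XPER-ETD Algorithm

**Drawback of PER-ETD:** PER-ETD discards the part of the trace that is older than $b$ steps. The discarded terms decay like $\gamma^b$, so the period must be of order $H$. The variance bound is then exponential in $H$. XPER-ETD uses a shorter period and predicts the discarded terms from the retained ones.

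> **Algorithm 1: XPER-ETD($\lambda$)**
>
> **Input:** number of periods $T$ and radius $R>1$. Set $b=\lfloor\log T/\log(R^2\rho)\rfloor$.
>
> 1. In each period $t=0,\dots,T-1$, restart $\psi_{t,0}=\phi_{t,0}$ and update $\psi_{t,k}=\lambda\psi_{t,k-1}+(1-\lambda)\phi_{t,k}$. For $k=0,\dots,b$, form
> $$X_{t,k}=\rho_{t,0}\cdots\rho_{t,k}\;\psi_{t,k}\big[(\phi_{t,k}-\gamma\phi_{t,k+1})^\top,\ r_{t,k}\big].$$
> 2. Set $\hat Y_k=\frac1T\sum_tX_{t,k}$ and $\hat G=\big[(1-z)\sum_{k\le b}\hat Y_kz^k\big]_b$.
> 3. Among real polynomials of degree at most $b$ with $q(\gamma)=1$, let $q$ minimize
> $$J(q)=\big(\|q\|_R^2+\|[q\hat G]_b\|_R^2\big)^{1/2}.$$
> 4. Set $[\hat A,\hat v]=H\,[q\hat G]_b(\gamma)$. Output $\hat\theta=\hat A^{-1}\hat v$, or $0$ if $\hat A$ is singular.

This is a least-squares method, and it costs $\mathcal O(d^2)$ operations per transition. Step 3 minimizes a quadratic form in $b+1$ variables under one linear constraint.

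Let $Y_k$ be the mean of $X_{t,k}$ when $s_{t,0}\sim d_\mu$. We have $\psi_{t,k}=\lambda^{k+1}\phi_{t,0}+(1-\lambda)\sum_{j=0}^k\lambda^{k-j}\phi_{t,j}$. Changing measure from $\mu$ to $\pi$ and summing gives, for $|z|<1$,
$$Y(z):=\sum_kY_kz^k=\Phi^\top\mathrm{diag}\big(\lambda d_\mu^\top+(1-\lambda)d_\mu^\top(I-zP_\pi)^{-1}\big)(I-\lambda zP_\pi)^{-1}U. \tag{2}$$
Thus $Y(\gamma)=[A,v]$, while $[Y]_b(\gamma)$ gives the stationary mean operator of PER-ETD($\lambda$) with period $b$. We write
$$G=(1-z)Y,\qquad \mathcal E=\hat G-[G]_b.$$

**Definition 2 ($\epsilon$-accuracy).** Let
$$\mathrm{err}(\theta)=\min\Big\{1,\ \|\theta-\theta^*\|\big/\sqrt{1+\|\theta^*\|^2}\Big\}.$$
For $\epsilon\le1/4$, we call $\theta$ $\epsilon$-accurate if $\mathrm{err}(\theta)^2\le\epsilon$.

When $\theta^*$ lies in a fixed ball, this is the criterion of Guan et al. up to a constant factor.

## 4 Finite-Time Analysis and Classification

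### 4.1 Technical Assumptions

Fix $\rho>1$, $\sigma\in(0,1]$, $\tau\ge2\rho/(\rho-1)$ and $\lambda\in[0,1]$. All constants may depend on these four numbers.

**Assumption 1 (Coverage).** We have $\pi(\cdot|s)\le\rho\,\mu(\cdot|s)$ for all $s$, and $\Phi^\top\mathrm{diag}(d_\mu)\Phi\succeq\sigma I$.

**Assumption 2 (Mixing of the behavior policy).** We have $\sum_{t\ge0}\max_s\|P_\mu^t(s,\cdot)-d_\mu\|_1\le\tau$.

The *minimax sample complexity* $N_{\mathcal K}(\gamma,\epsilon)$ is the least positive number of transitions from which some estimator is $\epsilon$-accurate with probability at least $3/4$. This must hold for every instance in $\mathcal K$ that satisfies Assumptions 1 and 2, and for every initial state.

### 4.2 Finite-Time Analysis of XPER-ETD

We first show that poor codes give $G$ a well-behaved denominator.

**Proposition 1 (Common denominator).** Suppose $p_M(P_\pi)\le\zeta_0<1$ and $1<R<1/\zeta_0$. There is a scalar function $D$ with real Taylor coefficients and $D(\gamma)=1$ such that $D$ and $DG$ are analytic on $|z|<1/\zeta_0$. The number
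$$\Gamma=\max_{|z|=R}\big(|D(z)|^2+\|(DG)(z)\|^2\big)^{1/2}$$
satisfies the following bounds.

(a) Let $c_\lambda=1/(1-\lambda)$ for $\lambda<1$, and $c_\lambda=1$ for $\lambda=1$. Put
$$C=\frac M{1-\zeta_0},\qquad \Omega=\frac{(1-\zeta_0)R}{1-\zeta_0R},\qquad B=\frac{e^{2C\Omega^2}}{1-\zeta_0R}. \tag{3}$$
Then $\Gamma\le\frac{3R}{R-1}B^2c_\lambda^CH^{C-1}$.

(b) If also $p_{k+1}(P_\pi)\le1-\delta<1$, then $\Gamma\le cH^{k-1}$, where $c=c(M,\zeta_0,R,k,\delta)$.

The next result shows that the learned polynomial $q$ can stand in for the unknown $D$.

**Proposition 2 (Bias bound).** In the setting of Proposition 1, put $c_R=(1-R^{-2})^{-1/2}$. On every trajectory,
$$\big\|[q\hat G]_b(\gamma)-G(\gamma)\big\|\le c_R\,\Gamma\,J(q)\Big((\gamma/R)^b+\sum_{j\le b}\gamma^j\|\mathcal E_j\|\Big), \tag{4}$$
$$J(q)\le c_R\,\Gamma\,(5+2\|\mathcal E\|_R). \tag{5}$$

**Proposition 3 (Variance bound).** Under Assumptions 1 and 2, $\mathbb E\|\hat Y_j-Y_j\|^2\le50\tau\rho^{j+1}/T$ for all $j\le b$.

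**Theorem 1.** Suppose Assumptions 1 and 2 hold, $p_M(P_\pi)\le\zeta_0<1$ and $p_{k+1}(P_\pi)\le1-\delta<1$. Run XPER-ETD with $1<R<1/\zeta_0$. Then
$$\mathbb E\,\mathrm{err}(\hat\theta)\le c\,H^{2k-1}\,T^{-a_R/2}\log(eT),\qquad \frac1{a_R}=1+\frac{\log_+(\gamma^2\rho)}{2\log(R/\gamma)},$$
where $c=c(M,\zeta_0,R,k,\delta)$.

The algorithm does not need to know $M$, $k$ or $\delta$. The second coding hypothesis always follows from the first with $k=M-1$, but it may hold for a much smaller $k$.

**Bias and variance tradeoff:** Extrapolation changes the decay of the bias from $\gamma^b$ to $(\gamma/R)^b$, at the price of a factor $\Gamma^2$ that is polynomial in $H$. The new decay rate stays bounded away from one as $\gamma\to1$. When $\gamma^2\rho>1$, the squared bias meets the variance $(\gamma^2\rho)^b/T$ at $T=(R^2\rho)^b$. This is the period used in Algorithm 1.

### 4.3 Classification of Noise Models

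**Theorem 2 (Main theorem).** Let $\mathcal K$ be any noise model, and define $a$ by (1). There is $\epsilon_0>0$ such that the following statements hold for $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$, with $o(1)\to0$ as $H/\epsilon\to\infty$.

(a) If $\kappa=\infty$, then $N_{\mathcal K}=(H^2/\epsilon)^{(1+o(1))/a}$, and $1/a=\Theta(H)$.

(b) If $\kappa<\infty$, then $1/a$ is bounded uniformly in $\gamma$, and
$$\max\left\{\frac{H^{4\kappa-2}}\epsilon,\ \Big(\frac{H^{2\kappa}}\epsilon\Big)^{1/a}\right\}^{1-o(1)}\le N_{\mathcal K}\le\Big(\frac{H^{4\kappa-2}}\epsilon\Big)^{(1+o(1))/a}. \tag{6}$$

(c) For every integer $\kappa\ge1$ and every $\zeta\in[0,1)$, each side of (6) is attained, up to the $o(1)$, by some noise model with these invariants.

All lower bounds hold with two actions and one constant feature. They therefore apply to estimating a single policy value.

The exponent $4\kappa-2$ has a direct explanation. A system that stores $\kappa$ symbols without error can run a slow walk on $\kappa$ levels, moving once every $H$ steps on average. A change at the top level becomes visible at the bottom only after $2\kappa-2$ moves. A short run of target actions contains that many moves with probability of order $H^{-(2\kappa-2)}$. A reward bias of order $\sqrt\epsilon/H$ is enough to shift the value by $\sqrt\epsilon$. The observable signal is thus of order $\sqrt\epsilon\,H^{-(2\kappa-1)}$, and detecting it takes $H^{4\kappa-2}/\epsilon$ samples.

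The constants in Theorem 2 depend on $\mathcal K$ and can be large. Those in the next theorem do not depend on $\mathcal K$.

**Theorem 3 (Uniform bounds).** There are $c,\epsilon_1>0$, depending only on $(\rho,\sigma,\tau,\lambda)$, such that every noise model with memory $L$ satisfies
$$\tfrac12\min\{L,H\}\log\rho-c\ \le\ \log N_{\mathcal K}(\gamma,\epsilon)\ \le\ c\big(L^4\log H+L\log(1/\epsilon)\big)$$
for all $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_1$.

Applying Theorem 3 to the noise model generated by one kernel gives an alternative for each MDP and each $k\le H$. Either XPER-ETD learns its fixed point from $(H/\epsilon)^{\mathcal O(k^4)}$ samples, or processing its kernel produces a lock that requires $\Omega(\rho^{k/2})$ samples.

## 5 Conclusion

For every class of dynamics closed under processing, the curse of horizon occurs exactly when the class can transmit arbitrarily many messages reliably. In all other cases, extrapolating restarted emphatic traces gives polynomial sample complexity, and two coding invariants control the degree.

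The classification assumes a known behavior policy and time-homogeneous dynamics. It does not cover assumptions that tie the dynamics to the features or to a known geometry. The gap between $L$ and $L^4$ in Theorem 3 remains open.

# Supplementary Materials

## A Supporting Lemmas

**Lemma 1.** For any $[\hat A,\hat v]$, with $\hat\theta$ as in Step 4, we have $\mathrm{err}(\hat\theta)\le(4/\sigma)\|[\hat A,\hat v]-[A,v]\|$. If $\phi\equiv1$, then $\theta^*=d_\mu^\top V_\pi$.

*Proof.* We follow the positivity argument of Sutton et al. (2016). The matrix $P^{(\lambda)}=\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi$ is substochastic, and $A=\Phi^\top\mathrm{diag}(m)(I-P^{(\lambda)})\Phi$. Also
$$m^\top=d_\mu^\top(I-\gamma P_\pi)^{-1}(I-\gamma\lambda P_\pi),\qquad\text{so}\qquad m^\top(I-P^{(\lambda)})=d_\mu^\top.$$
These identities give the second claim. For $x=\Phi\theta$, the inequality $2x_sx_{s'}\le x_s^2+x_{s'}^2$ gives
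$$\theta^\top A\theta\ge\tfrac12\sum_sd_\mu(s)x_s^2\ge\tfrac\sigma2\|\theta\|^2.$$
If the perturbation has norm above $\sigma/4$, the first claim is trivial. Otherwise $\hat A^{-1}$ has operator norm at most $4/\sigma$, and the claim follows from
$$\hat\theta-\theta^*=\hat A^{-1}\big((\hat v-v)-(\hat A-A)\theta^*\big).\qquad∎$$

In Lemmas 2–4, $P$ is a square stochastic matrix.

**Lemma 2 (Poor codes give a dominated part).** If $p_M(P)\le\zeta_0<1$, then $P=(1-\zeta_0)K+\zeta_0Q$ for stochastic matrices $K$ and $Q$. Moreover, there is a positive probability vector $\nu$ with $K(s,\cdot)\le C\nu$ for all $s$, where $C=M/(1-\zeta_0)$.

*Proof.* For probability vectors $w,\nu$, define
$$f(w,\nu)=\sum_{s,y}w(s)\min\{P(s,y),(M-1)\nu(y)\}.$$
Draw $M$ codewords independently from $w$ and decode by maximum likelihood. Put $\nu_w=w^\top P$. Suppose that $s$ is sent and $y$ is received. An error requires another codeword $s'$ with $P(s',y)\ge P(s,y)$. By Markov's inequality and a union bound, this has probability at most $\min\{1,(M-1)\nu_w(y)/P(s,y)\}$. Hence $f(w,\nu_w)\ge1-p_M(P)\ge1-\zeta_0$.

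The function $f$ is continuous, linear in $w$ and concave in $\nu$. By the minimax theorem, one $\nu_0$ satisfies $f(w,\nu_0)\ge1-\zeta_0$ for all $w$. Let $\nu$ be the mixture of $\nu_0$ and the uniform distribution with weights $1-1/M$ and $1/M$. Each vector $\min\{P(s,\cdot),M\nu\}$ has mass at least $1-\zeta_0$. Let $K(s,\cdot)$ be its normalization. Then $K(s,\cdot)\le C\nu$ and $(1-\zeta_0)K\le P$. The remainder defines $Q$, since $\zeta_0\ge p_M(P)\ge1/M>0$. ∎

**Lemma 3 (Slow modes give codes).** If $p_n(P)\le1-\delta<1$, then fewer than $n$ eigenvalues of $P$, counted with multiplicity, have modulus above $(1-\delta^2/n^2)^{1/n}$.

*Proof.* We may assume that $P$ has at least $n$ rows. A product of $n$ eigenvalues of $P$ is an eigenvalue of its $n$th compound matrix, whose entries are the $n\times n$ minors of $P$. It suffices to bound every absolute row sum of that matrix by $1-\delta^2/n^2$.

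For rows $P_1,\dots,P_n$ of $P$, the corresponding sum equals $\|\mathrm{Alt}(P_1\otimes\cdots\otimes P_n)\|_1$. Here $\mathrm{Alt}$ is the signed average over permutations of the coordinates, which is an $\ell_1$ contraction.

Nonnegative numbers satisfy $\sum_ix_i-\max_ix_i\le\sum_{i<j}\min\{x_i,x_j\}$. Summing over outputs gives $n\delta\le\sum_{i<j}\|\min\{P_i,P_j\}\|_1$. Some $w=\min\{P_i,P_j\}$ therefore has mass at least $\delta/n$.

Replace both factors $P_i$ and $P_j$ by $w$. The resulting tensor lies entrywise below the original, has mass at least $\delta^2/n^2$, and is annihilated by $\mathrm{Alt}$. Subtracting it before applying $\mathrm{Alt}$ gives the bound. ∎

**Lemma 4 (A dimension-free determinant).** Suppose $p_M(P)\le\zeta_0<1$ and $1<R<1/\zeta_0$, and use the notation (3). There is a function $\Delta$ with real Taylor coefficients and $\Delta(1)=0$ with the following properties.

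(i) Both $\Delta(z)$ and $\Delta(z)(I-zP)^{-1}$ are analytic on $|z|<1/\zeta_0$. On $|z|\le R$ they satisfy $|\Delta(z)|\le B$ and $\|\Delta(z)(I-zP)^{-1}\|_\infty\le B$.

(ii) $|\Delta(x)|\ge(1-x)^C$ for $0\le x<1$.

(iii) If $p_{k+1}(P)\le1-\delta<1$, then $|\Delta(x)|\ge c(1-x)^k$ for $0\le x<1$, where $c=c(B,R,k,\delta)>0$.

*Proof.* Take $K,Q,\nu$ from Lemma 2 and set
$$\mathsf L_z=(1-\zeta_0)z(I-\zeta_0zQ)^{-1}K,\qquad \Delta(z)=\det(I-\mathsf L_z)\,e^{\mathrm{tr}\,\mathsf L_z}.$$
Then $I-zP=(I-\zeta_0zQ)(I-\mathsf L_z)$. In $|z|<1/\zeta_0$, the zeros of $\Delta$ are therefore those of $\det(I-zP)$, with the same multiplicities. In particular $\Delta(1)=0$. Also $\Delta(0)=1$. Analyticity follows from the adjugate formula.

(i) Put $\ell(x)=(1-\zeta_0)x/(1-\zeta_0x)$. Each row of $\mathsf L_z$ is a combination of rows of $K$ with total absolute weight at most $\ell(|z|)$. Each row of $K$ satisfies $\sum_yK(s,y)^2/\nu(y)\le C$. For $|z|\le R$, the number $h=\sqrt C\,\Omega\ge1$ therefore bounds both the norm of $\mathsf L_z:L^2(\nu)\to\ell_\infty$ and its Hilbert–Schmidt norm on $L^2(\nu)$.

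The singular values $\sigma_i$ of $I-\mathsf L_z$ on $L^2(\nu)$ satisfy
$$\sum_i(\sigma_i^2-1)\le h^2-2\,\mathrm{Re}\,\mathrm{tr}\,\mathsf L_z.$$
Multiply the inequalities $\sigma_i^2\le e^{\sigma_i^2-1}$, first over all $i$ and then omitting the smallest singular value. This gives Carleman's bounds
$$|\Delta(z)|\le e^{h^2/2},\qquad \|\Delta(z)(I-\mathsf L_z)^{-1}\|_{L^2(\nu)\to L^2(\nu)}\le e^{(h^2+1)/2}.$$
Since $(I-\mathsf L_z)^{-1}=I+\mathsf L_z(I-\mathsf L_z)^{-1}$, we obtain
$$\|\Delta(z)(I-\mathsf L_z)^{-1}\|_\infty\le(1+h)e^{(h^2+1)/2}\le e^{2h^2}.$$
Together with $\|(I-\zeta_0zQ)^{-1}\|_\infty\le1/(1-\zeta_0R)$, this proves (i).

(ii) For $0<x<1$, the rows of $\mathsf L_x/\ell(x)$ are convex combinations of rows of $K$. The eigenvalues of this matrix satisfy $|\omega_i|\le1$ and, by Schur's inequality, $\sum_i|\omega_i|^2\le C$. Since $\ell(x)\le x$,
$$\log|\Delta(x)|=-\mathrm{Re}\sum_{j\ge2}\frac{\ell(x)^j}j\sum_i\omega_i^j\ge C\log(1-x).$$

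(iii) Let $R_1=\min\{R,(1-\delta^2/(k+1)^2)^{-1/(k+1)}\}>1$. By Lemma 3, $\Delta$ has at most $k$ zeros $z_i$ in $|z|<R_1$. Each satisfies $|z_i|\ge1$.

Divide $\Delta$ by the Blaschke factors $R_1(z-z_i)/(R_1^2-\bar z_iz)$. At $x$, each factor has modulus at least $(1-x)/(2R_1)$. The quotient $f$ has no zeros in $|z|<R_1$, and it satisfies $|f|\le B$ there and $|f(0)|\ge1$. Harnack's inequality, applied to $\log(B/|f|)$, gives
$$\log\frac B{|f(x)|}\le\frac{R_1+1}{R_1-1}\log B.\qquad∎$$

Let $\overline{\mathcal K}$ consist of the entrywise limits of matrices in $\mathcal K$. It is again a noise model.

**Lemma 5 (Channels inside a noise model).**

(a) $I_k\in\overline{\mathcal K}$ for every finite $k\le\kappa$.

(b) The erasure channel $[\zeta I_n,\,(1-\zeta)\mathbf 1]$ lies in $\overline{\mathcal K}$ for every $n$.

(c) If $100\le k\le L$ and $\alpha=1-24/k$, then $\alpha I_k+(1-\alpha)\mathbf 1w^\top\in\mathcal K$ for some probability vector $w$.

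*Proof.* (a) This follows directly from $p_k(\mathcal K)=1$.

(b) The case $\zeta=0$ is trivial, so fix $0<\iota<\zeta/2$. For every $M$, some $M\times M$ matrix in $\mathcal K$ has average diagonal entry at least $\zeta-\iota$. At least $\iota M$ of its diagonal entries are then at least $\zeta-2\iota$.

Choose $n$ of these indices at random. The resulting submatrix has expected total off-diagonal mass at most $n^2/(\iota M-1)$, so some choice achieves this bound. Keep those inputs and merge all other outputs into one erasure symbol. Let $M\to\infty$ and then $\iota\to0$ along convergent subsequences. The limit is an erasure channel whose success probabilities are all at least $\zeta$. Additional erasures make them equal to $\zeta$.

(c) Some $k^2\times k^2$ matrix in $\mathcal K$ has average diagonal entry at least $1-2/k$. At least half of its diagonal entries are at least $1-4/k$. Choosing $k$ of these indices at random gives a submatrix $W_0$ with total off-diagonal mass at most
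$$k\cdot\frac4k\cdot\frac{k-1}{k^2/2-1}\le\frac8k.$$
Let $W_1$ be the diagonal part of $W_0$. By the Neumann series, $W_0^{-1}=W_1^{-1}+Z$ with
$$\sum_{i,j}|Z_{ij}|\le\frac{8/k}{(1-4/k)(1-12/k)}\le\frac{10}k.$$
Choose a probability vector $w$ with $|Z_{ij}|\le(10/k)w_j$ for all $i,j$. Set
$$O=\alpha W_0^{-1}+(\mathbf 1-\alpha W_0^{-1}\mathbf 1)w^\top.$$
Each entry of $\mathbf 1-\alpha W_0^{-1}\mathbf 1$ is at least $1-\alpha/(1-4/k)-10/k\ge10/k$. Hence $O$ is stochastic. Process the $k$ chosen outputs by $O$, and send every other output to $w$. The resulting channel is
$$W_0O+(\mathbf 1-W_0\mathbf 1)w^\top=\alpha I_k+(1-\alpha)\mathbf 1w^\top.\qquad∎$$

The last lemma turns a pair of hidden Markov chains into a lower bound. A *source* consists of a finite set $\mathcal X$, an initial law $\upsilon$, a kernel $P$ and a function $g:\mathcal X\to[-1,1]$. Along its path $x_0,x_1,\dots$, it emits conditionally independent signs $y_k$ with means $g(x_k)$. A source is *admissible* if $P$, with the row $\upsilon$ appended, lies in $\overline{\mathcal K}$.

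For two sources indexed by $0$ and $1$, put $\delta_k=\mathbb E_1y_k-\mathbb E_0y_k$. Call the sources *$\eta$-coupled* if there are random sequences with
$$0\le g_k^0\le g_k^1\le\tfrac12,\qquad \sum_{k<\ell}g_k^1\le\eta\ell\quad\text{for all }\ell,$$
such that the signs of source $i$ have the law of conditionally independent signs with means $g_k^i$. Finally, put $c_\rho=10\rho/(\rho-1)$.

**Lemma 6 (Two sources).** Suppose two admissible sources satisfy $\delta_k\ge0$ for all $k$, and $\sum_k\gamma^k\delta_k\ge c_\rho\sqrt\epsilon$.

(a) If their first $b$ signs have the same law, then $N_{\mathcal K}\ge(\rho-1)\rho^b/8$.

(b) Suppose they are $\eta$-coupled with $e^{4\eta}\le\sqrt\rho$, and $\delta_k\le u(k+1)^j\,\mathbf 1\{k\ge b\}$ for all $k$. Then
$$N_{\mathcal K}\ge c(\rho,j)\,\frac{e^{-4\eta b}\rho^b}{u^2(b+1)^{2j+2}}.$$

*Proof.* First suppose that the two matrices lie in $\mathcal K$ itself.

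*The MDPs.* A state is a triple $(x,y,i)$. After the next $x$ is drawn, $y$ is emitted from it and $i$ is drawn uniformly from a set of at least $n$ indices. Choose the two index sets so that both state spaces have the same size. Name the states by a uniformly random bijection that is hidden from the learner.

Action $1$ moves $x$ by $P$ and pays $(y-y^\circ)/2$, where $y^\circ\in[-1,1]$ is common to both MDPs. Action $0$ redraws $x$ from $\upsilon$ and pays $0$. Let $\pi(1|s)=1$, $\mu(1|s)=1/\rho$ and $\phi\equiv1$. Draw the initial $x$ from $\upsilon$.

Both kernels arise by processing the source matrices, so they belong to $\mathcal K$. Assumption 1 is clear. The resets give $\|P_\mu^t(s,\cdot)-d_\mu\|_1\le2\rho^{-t}$, so Assumption 2 holds.

*Separation.* Under $d_\mu$, the law of $x$ is $(1-1/\rho)\sum_t\rho^{-t}\upsilon P^t$. By Lemma 1,
$$\theta_i^*=\frac{1-1/\rho}2\sum_{t,k\ge0}\rho^{-t}\gamma^k\,(\mathbb E_iy_{t+k}-y^\circ).$$
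Choose $y^\circ$ so that $\theta_0^*=0$. The terms with $t=0$ in $\theta_1^*-\theta_0^*$ give $\theta_1^*\ge5\sqrt\epsilon$. An accurate estimate is at most $\sqrt\epsilon$ under source $0$. Under source $1$ it is at least $\theta_1^*-\sqrt\epsilon(1+\theta_1^*)\ge1.5\sqrt\epsilon$. Success with probability $3/4$ thus requires total variation at least $1/2$ between the two laws of the data.

*Information.* In $N$ transitions, the indices are all distinct except with probability at most $(N+1)^2/n$. When they are distinct, the state names form a uniform sequence of distinct labels, independent of the actions and rewards.

The actions and rewards are determined by $N$ independent runs. A run consists of $\ell$ uses of action $1$ followed by a reset, where $\ell$ has probability $(1-1/\rho)\rho^{-\ell}$. It reveals the first $\ell$ signs of the source. Let $\mathbb Q_i^\ell$ be the law of these signs, and put
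$$\mathcal I=\sum_\ell\rho^{-\ell}\,\mathrm{Hel}^2(\mathbb Q_0^\ell,\mathbb Q_1^\ell),\qquad \mathrm{Hel}^2(\mathbb P,\mathbb Q)=\sum_y\big(\sqrt{\mathbb P(y)}-\sqrt{\mathbb Q(y)}\big)^2.$$
The squared Hellinger distance is subadditive over products, and it dominates the squared total variation. Hence $1/2\le\sqrt{N\mathcal I}+(N+1)^2/n$. Letting $n\to\infty$ gives
$$N_{\mathcal K}\ge1/(4\mathcal I).$$
The quantities $\mathcal I$ and $\theta_i^*$ are continuous in the source matrices, and the separation above has slack. The same bound therefore holds for matrices in $\overline{\mathcal K}$.

For (a), use $\mathrm{Hel}^2\le2\cdot\mathbf 1\{\ell>b\}$.

For (b), the densities with respect to fair signs are $f_i(y)=\mathbb E\prod_{k<\ell}(1+g_k^iy_k)$. We have $f_0\ge e^{-2\eta\ell}$, and telescoping the product gives $|f_1-f_0|\le e^{\eta\ell}\sum_{k<\ell}\delta_k$. Bounding $\mathrm{Hel}^2$ by the $\chi^2$ divergence yields
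$$\mathcal I\le u^2\sum_{\ell>b}\rho^{-\ell}e^{4\eta\ell}\ell^{2j+2}\le u^2\rho^{-b}e^{4\eta b}(b+1)^{2j+2}\sum_{t\ge1}\rho^{-t/2}t^{2j+2}.\qquad∎$$

## B Proofs of Propositions and Theorem for XPER-ETD

### B.1 Proof of Proposition 1

Apply Lemma 4 to $P_\pi$. Define
$$\tilde D(z)=\frac{\Delta(z)\Delta(\lambda z)}{1-z}\quad(\lambda<1),\qquad \tilde D(z)=\frac{\Delta(z)}{1-z}\quad(\lambda=1).$$
This function is analytic because $\Delta(1)=0$. On $|z|=R$ it satisfies $|\tilde D|\le B^2/(R-1)$.

The rows of $U$ have norm at most $\sqrt5$. Hence $\|\Phi^\top\mathrm{diag}(w)WU\|\le\sqrt5\,\|w\|_1\|W\|_\infty$ for any vector $w$ and matrix $W$. By (2) and Lemma 4(i), $\tilde DG$ is analytic and $\|\tilde DG\|\le\sqrt5B^2$ on $|z|\le R$.

Set $D=\tilde D/\tilde D(\gamma)$. Then $\Gamma\le\frac{3R}{R-1}B^2/|\tilde D(\gamma)|$. Lemma 4(ii) gives $|\tilde D(\gamma)|\ge c_\lambda^{-C}H^{1-C}$, which proves (a). Lemma 4(iii) gives (b) in the same way. ∎

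### B.2 Proof of Proposition 2

By the Cauchy–Schwarz inequality, every series $f$ with $\|f\|_R<\infty$ satisfies
$$\|[f]_j(\gamma)\|\le c_R\|f\|_R,\qquad \|f(\gamma)-[f]_b(\gamma)\|\le c_R(\gamma/R)^b\|f\|_R. \tag{7}$$

We first prove (5) by exhibiting a feasible polynomial. Let
$$q^\circ=[D]_b+\beta(z/\gamma)^b,\qquad \beta=1-[D]_b(\gamma).$$
By (7), $|\beta|(R/\gamma)^b\le c_R\Gamma$. Since $[[D]_b\hat G]_b=[DG]_b+[D\mathcal E]_b$, Parseval's identity gives $J([D]_b)\le\Gamma(1+\|\mathcal E\|_R)$. Also
$$J\big(\beta(z/\gamma)^b\big)\le c_R\Gamma(1+\|\hat G_0\|)\le c_R\Gamma(1+\sqrt5+\|\mathcal E\|_R).$$
Since $J$ is a norm and $J(q)\le J(q^\circ)$, (5) follows.

For (4), put $\Psi=[q\hat G]_b$ and $W=q\cdot(DG)-D\Psi$. Then $W(\gamma)=G(\gamma)-\Psi(\gamma)$. The Cauchy–Schwarz inequality at each point of $|z|=R$ gives $\|W\|_R\le\Gamma J(q)$. By (7),
$$\|W(\gamma)-[W]_b(\gamma)\|\le c_R\Gamma J(q)(\gamma/R)^b.$$
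Near zero we have $W=D(qG-\Psi)$, so $[W]_b=-[Dq\mathcal E]_b$. Therefore
$$[W]_b(\gamma)=-\sum_{j\le b}\gamma^j\mathcal E_j\,[Dq]_{b-j}(\gamma).$$
By (7), $|[Dq]_{b-j}(\gamma)|\le c_R\Gamma J(q)$. Adding the two bounds proves (4). ∎

### B.3 Proof of Proposition 3

Let $h(s)=\mathbb E[X_{t,j}\mid s_{t,0}=s]$. Since $\psi_{t,j}$ is a convex combination of features, a change of measure gives
$$\|h(s)\|\le\sqrt5,\qquad \mathbb E\|X_{t,j}\|^2\le5\rho^{j+1}.$$
The terms $X_{t,j}-h(s_{t,0})$ are martingale differences in $t$. Their average has second moment at most $5\rho^{j+1}/T$.

Put $\bar h=h-Y_j$. For $t'\ge t$,
$$\big|\mathbb E\langle\bar h(s_{t,0}),\bar h(s_{t',0})\rangle\big|\le10\max_s\big\|P_\mu^{(t'-t)(b+1)}(s,\cdot)-d_\mu\big\|_1.$$
By Assumption 2, the average of $\bar h(s_{t,0})$ has second moment at most $20\tau/T$. Thus
$$\mathbb E\|\hat Y_j-Y_j\|^2\le(10\rho^{j+1}+40\tau)/T\le50\tau\rho^{j+1}/T.\qquad∎$$

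### B.4 Proof of Theorem 1

Proposition 3 gives $\mathbb E\|\mathcal E_j\|^2\le200\tau\rho^{j+1}/T$. Since $(R^2\rho)^b\le T$,
$$\mathbb E\|\mathcal E\|_R^2\le200\tau\rho\,c_R^2. \tag{8}$$
Note that $a_R=1-\log_+(\gamma^2\rho)/\log(R^2\rho)$. The choice of $b$ therefore gives
$$\max\{1,\gamma^2\rho\}^b/T\le T^{-a_R},\qquad (\gamma/R)^{2b}\le R^2\rho\,T^{-a_R}.$$
By Minkowski's inequality, the last factor in (4) has $L^2$ norm $\mathcal O(R\,T^{-a_R/2}\log(eT))$. Combine this with (4), (5), (8), Lemma 1 and the Cauchy–Schwarz inequality. We obtain
$$\mathbb E\,\mathrm{err}(\hat\theta)\le c(\rho,\sigma,\tau)\,R\,c_R^3\,H\,\Gamma^2\,T^{-a_R/2}\log(eT). \tag{9}$$
Proposition 1(b) completes the proof. ∎

## C Proof of Theorem 2

Throughout, $H/\epsilon$ is large, and constants may depend on $\mathcal K$. When $\kappa<\infty$, write
$$\Lambda=H^{4\kappa-2}/\epsilon,\qquad \Lambda'=H^{2\kappa}/\epsilon.$$
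We use the following fact twice. If an event occurs independently at each step with probability $1/H$, its waiting time $t_*$ satisfies $\mathbb E\gamma^{t_*}=\gamma/(1+\gamma)\ge1/3$.

### C.1 The upper bound in (b)

Fix $1<R<1/\zeta$. Choose $\zeta_0\in(\zeta,1/R)$ and $M$ with $p_M(\mathcal K)\le\zeta_0$. Theorem 1 applies to every instance in $\mathcal K$, with $k=\kappa$ and $\delta=1-p_{\kappa+1}(\mathcal K)$. By Markov's inequality, $T(b+1)=\Lambda^{1/a_R+o(1)}$ transitions suffice. As $R\uparrow1/\zeta$, the number $1/a_R$ tends to $1/a$ uniformly in $\gamma$.

### C.2 The first lower bound in (b)

By Lemma 5(a), every source with $\kappa$ states is admissible.

Source $1$ starts at level $1$ of $\{1,\dots,\kappa\}$. At each step, with probability $1/H$, it tries to move up or down by a fair coin. Moves out of the set are ignored. Its mean is $g=\eta$ at level $1$ and zero elsewhere. Source $0$ is the same, except that level $\kappa$ is absorbing and has mean zero.

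Run the sources together until they reach level $\kappa$. For $\eta\le1/2$ they are $\eta$-coupled, and
$$\delta_k=\eta\,\mathbb P_1(x_k=1\text{ and level }\kappa\text{ has been visited by time }k)\le\eta\big((k+1)/H\big)^{2\kappa-2}.$$
Now consider the event that the first $2\kappa-2$ attempts go straight up and then straight down. After returning, the walk stays at level $1$ for $i$ further steps with probability at least $\gamma^i$. Hence
$$\sum_k\gamma^k\delta_k\ge\eta\,6^{-(2\kappa-2)}\sum_{i\ge0}\gamma^{2i}\ge\eta\,6^{-(2\kappa-2)}H/2.$$
Take $\eta=2\cdot6^{2\kappa-2}c_\rho\sqrt\epsilon/H$, which tends to zero. Lemma 6(b), with $b=0$ and $u=\eta H^{2-2\kappa}$, gives $N_{\mathcal K}\ge c\Lambda$.

### C.3 The second lower bound in (b)

If $a=1$, this bound follows from C.2. Assume therefore that $\zeta>0$ and $\gamma^2\rho>1$. We build one source from the zero-error channel, and imitate its first $b$ outputs exactly with the erasure channel.

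Fix $0<\iota<1/2$. Let $b$ be the largest integer with $(\gamma\zeta)^b\ge(\Lambda')^{-1/2+\iota}$. Set
$$\eta=3^{\kappa-1}c_\rho\gamma^{-b}\sqrt\epsilon/H,\qquad u=\eta H^{1-\kappa}=3^{\kappa-1}c_\rho\gamma^{-b}(\Lambda')^{-1/2}.$$
We check that $\eta(b+1)\to0$. Let $\vartheta=\log(1/\gamma)/\log(1/(\gamma\zeta))$. Then $\gamma^{-b}\le H^{\kappa\vartheta}\epsilon^{-\vartheta/2}$. Moreover, $\vartheta=\mathcal O(1/H)$ and $\vartheta\le\vartheta_0:=\log2/\log(2/\zeta)<1$. Thus $\eta=\mathcal O(\epsilon^{(1-\vartheta_0)/2}/H)$, while $b=\mathcal O(\log\Lambda')$.

*Source 1* starts at level $1$ and advances with probability $1/H$ per step until it is absorbed at level $\kappa$. Its mean is $\eta$ there and zero elsewhere. It is admissible by Lemma 5(a). For nonempty $S\subseteq\{0,\dots,b-1\}$, put
$$f_S=\mathbb E_1\prod_{k\in S}y_k=\eta^{|S|}\,\mathbb P_1(x_{\min S}=\kappa).$$
For large $\Lambda'$, the choice of $b$ gives
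$$\sum_{S\ne\emptyset}f_S\le(b/H)^{\kappa-1}\big((1+\eta)^b-1\big)\le u\,b^\kappa e^{\eta b}\le\zeta^b.$$
Consequently
$$2^{-b}\Big(1+\sum_{S\ne\emptyset}\zeta^{-1-\max S}f_S\prod_{k\in S}y_k\Big) \tag{10}$$
is a probability distribution on sign strings of length $b$.

*Source 0* has as its states the sign strings of length at most $b$. Its mean $g$ is the first sign, or zero for the empty string. It starts from (10) with probability $\zeta$, and from the empty string otherwise. At each step it deletes the first sign with probability $\zeta$, and otherwise deletes the whole string. The empty string is absorbing. This source is admissible by Lemma 5(b).

The string survives to time $k<b$ with probability $\zeta^{k+1}$. Once it is lost, the emitted signs are independent and fair. Thus $\mathbb E_0\prod_{k\in S}y_k$ equals $f_S$ if $\max S<b$, and vanishes if $\max S\ge b$. These moments determine the law of the signs. It is the law generated by the means $g_k^0=g_k^1\mathbf 1\{k<b\}$, where $g_k^1$ are the means along the path of source $1$.

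The sources are therefore $\eta$-coupled, with $\delta_k\le u(k+1)^{\kappa-1}\mathbf 1\{k\ge b\}$. Since $\mathbb E_1y_k$ is nondecreasing,
$$\sum_k\gamma^k\delta_k\ge\gamma^b\sum_k\gamma^k\,\mathbb E_1y_k\ge\gamma^b\eta H\,3^{1-\kappa}=c_\rho\sqrt\epsilon.$$
Lemma 6(b) gives
$$N_{\mathcal K}\ge\frac{c\,\Lambda'(\gamma^2\rho)^b}{(b+1)^{2\kappa}}\ge(\Lambda')^{1+(1-2\iota)(1/a-1)-o(1)}.$$
Since $\iota$ is arbitrary, part (b) follows.

### C.4 Proof of (a)

Here $\zeta=1$, so $a=\min\{1,\,2\log(1/\gamma)/\log\rho\}$ and $1/a=\Theta(H)$.

For the upper bound, take $b=\lfloor\log T/\log\rho\rfloor$ and estimate $[A,v]$ by $\sum_{j\le b}\gamma^j\hat Y_j$. The omitted tail has norm at most $\sqrt5H\gamma^{b+1}\le\sqrt5HT^{-a/2}$. Proposition 3 and Lemma 1 give
$$\mathbb E\,\mathrm{err}(\hat\theta)=\mathcal O\big((H+b)T^{-a/2}\big).$$
For any fixed $\iota>0$ and $T=\lceil(H^2/\epsilon)^{(1+\iota)/a}\rceil$, this is $o(\sqrt\epsilon)$.

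For the lower bound, every source is admissible by Lemma 5(a). The construction of C.2 with one level gives $N_{\mathcal K}\ge cH^2/\epsilon$. Next take a deterministic counter that starts at $0$ and is absorbed at $b$. Let its mean be zero before absorption, and $i$ afterwards in source $i$. Then $\sum_k\gamma^k\delta_k=H\gamma^b$. Choose the largest $b$ with $H\gamma^b\ge c_\rho\sqrt\epsilon$. Lemma 6(a) gives
$$\log N_{\mathcal K}\ge(1-o(1))\,\frac{\log\rho}{2\log(1/\gamma)}\,\log\frac{H^2}\epsilon.$$
The two lower bounds together match the upper bound.

### C.5 Proof of (c): the upper end

If $a=1$, the two sides of (6) agree. Assume therefore that $\zeta>0$ and $\gamma^2\rho>1$. Take the noise model of all matrices $(1-\zeta)K+\zeta Q$ with $K,Q$ stochastic and $\mathrm{rank}\,K\le\kappa$. Its invariants are $(\kappa,\zeta)$. We replace each slow move of C.2 by a short lock.

Put $\omega=\gamma\zeta$ and $h=\lceil\log H/\log(1/\omega)\rceil$. For an integer $n\ge0$ chosen below, the states are
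$$(i,j)\quad(1\le i\le\kappa,\ 0\le j<h)\qquad\text{and}\qquad(0,j)\quad(0\le j\le n).$$
Both sources start at $(1,0)$. The mean is $1/2$ at $(0,n)$ and zero elsewhere. Each step is independently a success with probability $\zeta$. Source $1$ moves as follows.

- A failure sends $(i,j)$ to $(\max\{i,1\},0)$.
- A success at $(i,h-1)$ with $i\ge1$ leads to $(i\pm1,0)$ by a fair coin, where level $\kappa+1$ is read as $\kappa$.
- A success at $(0,n)$ leads to $(1,0)$.
- Every other success increases $j$ by one.

Source $0$ is the same, except that a success at $(\kappa,h-1)$ always leads to $(\kappa,0)$. Failures land in a set of $\kappa$ states that contains the initial state, so both sources are admissible.

Run the sources together until they reach level $\kappa$. Each visit to $(0,n)$ takes at least $h+n$ new steps, so they are $\eta$-coupled with $\eta=1/(2(h+n))$.

Put $b=(2\kappa-1)h+n$, so that $\eta b\le\kappa$. The means can differ at time $k$ only after $2\kappa-2$ disjoint blocks of $h$ successes, followed by a block of $h+n$ successes ending at time $k$. A union bound gives
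$$\delta_k\le\zeta^b(k+1)^{2\kappa-2}\,\mathbf 1\{k\ge b\}.$$

Let $t_*$ be the waiting time for $h$ consecutive successes, and let $f=\mathbb E\gamma^{t_*}$. Conditioning on the first failure gives $f=\omega^h+(1-\zeta)\gamma f(1-\omega^h)/(1-\omega)$. Since $\omega/H<\omega^h\le1/H$,
$$f=\frac{\omega^h(1-\omega)}{1-\gamma+(1-\zeta)\gamma\omega^h}\ge\frac{\zeta(1-\zeta)}4.$$
Consider the event that the source moves up $\kappa-1$ times, moves down $\kappa$ times, and then has $n$ successes. It shows that
$$\sum_k\gamma^k\delta_k\ge\tfrac12\big(\zeta(1-\zeta)/8\big)^{2\kappa-1}\omega^n.$$
Let $n$ be the largest integer for which the right side is at least $c_\rho\sqrt\epsilon$. It is nonnegative if $\epsilon_0$ is small. Then $\omega^{2b}=\Theta(1/\Lambda)$, $b=\Theta(\log\Lambda)$ and $\eta\to0$. By (1), $\rho/\zeta^2=\omega^{-2/a}$. Lemma 6(b) gives
$$N_{\mathcal K}\ge c\,(\rho/\zeta^2)^b/(b+1)^{4\kappa-2}=\Lambda^{1/a-o(1)}.$$

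### C.6 Proof of (c): the lower end

Let $\mathcal K_1$ be the kernels of rank at most $\kappa$. Let $\mathcal K_2$ be the kernels whose rows are pairwise within total variation $\zeta$. Their union is a noise model with invariants $(\kappa,\zeta)$.

Fix $1<R<1/\zeta$ and $R'>1$. On $\mathcal K_2$, Proposition 1(b) with $k=1$ gives $\Gamma=\mathcal O(1)$ at radius $R$. By (5), (8) and Markov's inequality, there is a constant $J_0$ such that $\mathbb P(J(q)>J_0)\le1/8$ throughout $\mathcal K_2$.

Run XPER-ETD with radius $R$, and accept its output if $J(q)\le J_0$. Otherwise run it again with radius $R'$ on new data.

On the whole union, $\Gamma=\mathcal O(H^{\kappa-1})$ at radius $R$. By (4) and the estimates of B.4, the first run satisfies
$$\mathbb E\big[\mathrm{err}(\hat\theta)\,\mathbf 1\{J(q)\le J_0\}\big]=\mathcal O\big(H^\kappa T^{-a_R/2}\log(eT)\big).$$
With $(\Lambda')^{1/a_R+o(1)}$ transitions, it therefore accepts an inaccurate output with probability at most $1/8$.

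On $\mathcal K_2$, the second run is used with probability at most $1/8$. On $\mathcal K_1$, Theorem 1 makes it accurate with probability at least $7/8$ from $\Lambda^{1/a_{R'}+o(1)}$ transitions. In both cases the total failure probability is at most $1/4$. Letting $R\uparrow1/\zeta$ and $R'\to\infty$ gives
$$N_{\mathcal K_1\cup\mathcal K_2}\le\max\{\Lambda,(\Lambda')^{1/a}\}^{1+o(1)}.\qquad∎$$

## D Proof of Theorem 3

*Upper bound.* Assume $L<\infty$ and put $k=L+1$. Then $p_{k^2}(\mathcal K)<1-1/k$. Apply Proposition 1(a) with
$$M=k^2,\qquad \zeta_0=1-1/k,\qquad R=1+1/(2k).$$
Here $C=k^3$, $1-\zeta_0R\ge1/(2k)$ and $\Omega\le5/2$. Hence $\log\Gamma=\mathcal O(k^3\log H)$. Also $c_R^2=\mathcal O(k)$ and $1/a_R=\mathcal O(k)$.

Since $\log(eT)=\mathcal O(T^{a_R/4}/a_R)$, the right side of (9) is at most $\sqrt\epsilon/4$ for some $T$ with
$$\log T=\mathcal O\big(k^4\log H+k\log(1/\epsilon)\big).$$
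Markov's inequality gives the upper bound. The constants depend only on $(\rho,\sigma,\tau,\lambda)$.

*Lower bound.* By increasing $c$, we may assume $\min\{L,H\}\ge100$. Let $k=2b+2$ be the largest even integer not exceeding $\min\{L,H\}$. Identify the symbols of the channel in Lemma 5(c) with the pairs $(i,\pm)$, where $0\le i\le b$.

Both sources intend to move from $(i,\pm)$ to $(\min\{i+1,b\},\pm)$, and both have mean $g(i,\pm)=\pm\mathbf 1\{i=b\}$. Source $1$ intends to start at $(0,+)$, and source $0$ at $(0,-)$. Every intended state passes through the channel: it is kept with probability $\alpha=1-24/k$, and is otherwise replaced by a draw from $w$. Both sources are admissible.

Use the same replacements in both sources. Their paths agree from the first replacement on. Before that, neither reaches position $b$ earlier than time $b$. The first $b$ signs therefore have the same law, and $\delta_t=2\alpha^{t+1}\mathbf 1\{t\ge b\}$.

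Since $\gamma^b\ge1-b/H\ge1/2$ and $\alpha^{k/2}\ge e^{-14}$, we have $\sum_t\gamma^t\delta_t\ge e^{-14}$. For $\epsilon\le\epsilon_1:=e^{-28}/c_\rho^2$, Lemma 6(a) gives
$$N_{\mathcal K}\ge(\rho-1)\rho^{k/2-1}/8.$$
Since $k\ge\min\{L,H\}-2$, this proves the lower bound. ∎
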